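\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\hat{w}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Improvable Knapsack with Unit Costs in Near-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the improvable knapsack problem with unit costs, every item has an ordinary and a reduced weight, and at most $k$ packed items may use the reduced one. How much does this second budget slow down approximation?

For integer data, we give a deterministic $(1-\eps)$-approximation that respects both budgets and runs in time $\tO(n+1/\eps^2)$ for every $k$. Here $\tO$ hides factors polylogarithmic in $n$, $1/\eps$ and the input numbers.
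\end{abstract}

\section{Introduction}

Goerigk, Sabharwal, Sch\"obel and Sen \cite{gsss} introduced knapsack problems in which a separate budget can be spent on making items lighter. With arbitrary improvement costs there is no FPTAS unless P${}={}$NP. They single out the case of one improvement per item at unit cost, with budget $k$. For this case they obtain a linear-time 3-approximation, an LP-based 2-approximation, and an FPTAS with running time $O(n^3k/\eps)$.

The problem contains the classic knapsack problem. There, a long line of work led to schemes with running time $\tO(n+\eps^{-2})$ \cite{clmz,mao}. A smaller exponent requires subquadratic $(\min,+)$-convolution \cite{cmww}, and recent progress on convolution has been transferred to knapsack in \cite{clmz26}.

It also contains the cardinality-constrained knapsack problem (CKP), in which no item fits unimproved. After \cite{ckpp,mh}, the best published bound we know for CKP is $\tO(n+\min\{k,1/\eps\}^2/\eps^2)$ \cite{lls}. This is quartic in $1/\eps$ for large $k$.

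{\bf Contributions and outlook.} We show that the unit-cost problem has a deterministic FPTAS with running time $\tO(n+\eps^{-2})$; see Table~\ref{tab}. The hidden factor is a large power of a logarithm and depends on the capacity. We do not claim that the exponent $2$ is optimal.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c}
problem & earlier bound & Theorem~\ref{main}\\ \hline
single improvement, unit costs & $O(n^3k/\eps)$ \cite{gsss} & $\tO(n+\eps^{-2})$\\
cardinality constraint & $\tO(n+\eps^{-4})$ \cite{lls} & $\tO(n+\eps^{-2})$
\end{tabular}
\caption{Running times of approximation schemes.}\label{tab}
\end{table}

For items of profit about $OPT/m$, a dynamic program needs a table with $m/\eps$ entries. We can therefore afford about $1/(\eps m)$ passes over it. Three tools make this sufficient.
\begin{itemize}
\item Trimming errors must not add up over the passes. We store ellipses of attainable points instead of single points. Other ways to avoid accumulation appear in \cite{kmps,bn} for subset sum and in \cite{mao} for knapsack.
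\item Items of equal profit give a convex function of \emph{two} counts, so the usual matrix searching \cite{smawk} does not apply. We combine the exchange property of discrete convex analysis \cite{murota} with a midpoint argument in the spirit of Minty \cite{minty}.
\item There are too many distinct profits. We cover the table by windows. In each window, either few passes suffice or the LP relaxation can be rounded well. The rounding is related to the exchange arguments of \cite{djm,clmz}. The covering adapts the cap covering by Macbeath regions \cite{bl}; such regions were recently used for subset sum \cite{jm} and integer programming \cite{cmz}.
\end{itemize}

Section~\ref{sec:problem} fixes notation. Sections~\ref{sec:trim}--\ref{sec:lp} develop the three tools, Section~\ref{sec:alg} combines them, and Section~\ref{sec:end} lists consequences and open questions.

\section{The Problem with Unit Improvement Costs}\label{sec:problem}

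We are given $n$ items with profits $p_i$ and weights $\what_i\le w_i$, a capacity $B$ and a budget $k$. All data are non-negative integers. The problem is
\begin{align*}
\text{(iK-u)}\qquad \max\ &\sum_i p_i(x_i+\hat x_i)\\
\text{s.t. }&\sum_i (w_ix_i+\what_i\hat x_i)\le B,\qquad \sum_i\hat x_i\le k,\\
&x_i+\hat x_i\le1,\quad x_i,\hat x_i\in\{0,1\}\qquad\forall i.
\end{align*}
We may assume $B\ge1$, $1\le k\le n$, $\what_i\le B$ and $w_i\le B+1$. (If $k=0$, put $\what=w$ and $k=1$.)

Let $N=\Theta(\eps^{-1}\log(2/\eps))$ and $L=\Theta(\log(nNBp_{\max}))$ be powers of two, with sufficiently large constants. Put
\[\delta=1/N,\qquad \alpha=L^{-2},\qquad \beta=\alpha^2,\qquad \eta=\alpha^4 .\]
Constants in $O(\cdot)$ are absolute, and $\tO(\cdot)$ hides $L^{O(1)}$. All numbers we compute have $L^{O(1)}$ bits.

By trying $O(L)$ powers of two, we scale the profits so that $1/2\le OPT\le1$. We round them down to $1+\log_2N$ significant bits, and set those below $\delta/n$ to zero. This loses $O(\delta)$ and leaves $\tO(N)$ distinct profits.

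\begin{ntn}
\begin{itemize}
\item A \emph{packing} puts each item into one of three states: out, plain or improved. Its \emph{triple} $(c,p,w)$ consists of its \emph{count} of improved items, its profit and its weight. We call $(c,p)$ its \emph{position}.
\item For an item set $I$, let $\Omega(I)$ be the set of all $(c,p,w)\in\Z\times\R^2$ such that some packing of $I$ has count at most $c$, profit at least $p$ and weight at most $w$.
\item A \emph{cell} of width $h$ is a set $\{c\}\times[jh,(j+1)h)$ with $c,j\in\Z$. Two positions are \emph{$d$-close} if their counts agree and their profits differ by at most $d$.
\end{itemize}
\end{ntn}

A packing with $c\le k$ and $w\le2B+2$ has profit $O(1)$. Indeed, it splits into $O(1)$ feasible packings and at most two single items.

We use the following standard facts. After near-linear preprocessing, polylogarithmic time suffices for orthogonal range sums in fixed dimension, and for linear optimization over the convex hull of points in $\R^3$ \cite{dk}. The lower envelope of segments takes near-linear time \cite{hersh}. In fixed dimension, let a polytope with vertices of $L^{O(1)}$ bits be given by an optimization or separation oracle. Then one can optimize over its intersection with $O(1)$ halfspaces using $L^{O(1)}$ time and oracle calls \cite[Ch.~6]{gls}.

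\section{Trimming without Accumulating Errors}\label{sec:trim}

In this section we work in the plane, with profit horizontal and weight vertical. Let $\D$ be the unit disk, and fix $H_{\max},V_{\max}\ge\delta$ with $H_{\max}V_{\max}\le2^L\delta^2$. A \emph{shape} is a matrix
\[A=\begin{pmatrix}H&0\\S&V\end{pmatrix},\qquad \delta/2\le H\le H_{\max},\quad \delta/2\le V\le V_{\max},\quad |S|\le2HV/\delta,\]
where $H/\delta$ and $V/\delta$ are powers of $1+\eta$ and $S\in\eta V\Z$. There are $\tO(1)$ values of $H$, and $\tO(H/\delta)$ shapes for each. The \emph{slopes} of $A$ are the $\tO(1)$ numbers $(S+aV)/H$ with $a\in\eta\Z$ and $|a|\le1/\alpha$.

An \emph{object} is an ellipse $o+A\D$, and a \emph{pool} is a finite set of objects. A \emph{raised} object is an object of the pool moved upwards by a non-negative amount. The \emph{gauge} of a point $z$ in $o+A\D$ is $\|A^{-1}(z-o)\|$.

To \emph{close} a pool, repeat the following $R=8L/\beta$ times. Consider every two objects, possibly equal, of the same shape $A$ and at horizontal distance at most $H$. Consider every shape $A'$ with $\|A^{-1}A'-\mathrm{Id}\|\le1/2$, and every abscissa in $\eta H'\Z$ within $H$ of the first centre. Find the lowest ordinate in $\eta V'\Z$, if any, for which the ellipse of shape $A'$ with this centre lies in the upward closure of the union of the two objects. This is a semialgebraic problem of constant size. Add the lowest ellipse found for each shape and abscissa.

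\begin{lemma}\label{trim}
Let $\Omega_0,\dots,\Omega_t\subseteq\R^2$ be upward closed, and let $z_i=z_{i-1}+v_i$. Let $\mathcal P_i$ be a pool of objects inside $\Omega_i$ that was obtained by closing a pool $\mathcal P_i'$. Let $\zeta_i\ge0$ with $\sum_i\zeta_i\le\eta^2\delta$, and assume:
\begin{enumerate}
\item[a)] $\mathcal P'_0$ contains $z_0+\delta\D$.
\item[b)] Every segment in $\Omega_i$ with midpoint $z_i$ extends at most $H_{\max}/3$ horizontally and $V_{\max}/3$ vertically from $z_i$.
\item[c)] Let $z_{i-1}$ have gauge at most $2/3$ in a raised object $o+A\D$ of $\mathcal P_{i-1}$, and let $\nu$ be a slope of $A$. Then $\mathcal P'_i$ contains some $o'+A\D$ such that $(d,d')=o'-o-v_i$ satisfies
\[|d|\le\eta H,\qquad d'-\nu d\le\zeta_i(1+|\nu|).\]
\end{enumerate}
Then $z_t$ has gauge at most $2/3$ in a raised object of $\mathcal P_t$.
\end{lemma}

\begin{proof}
We move the frame with $z_i$, so that $z=z_i$ is fixed, and argue in phases. A phase starts with a raised object in which $z$ has gauge $\theta\le1/2$ and whose shape satisfies $A\D\supseteq\frac\delta2\D$. Raise it further until $\theta\ge1/4$ and $A^{-1}(z-o)$ lies in the closed lower halfplane. This replaces $\theta$ by at most $\max\{\theta,1/4\}$. Now use coordinates in which the object is $\D$, and write $z=\theta u$.

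We find either a raised object of the same shape with smaller gauge, or a \emph{split}. A split consists of two raised objects of this shape whose centres are between $\beta$ and $9\beta$ apart, both within $\theta+O(\alpha\beta)$ of $z$.

If $u$ is within angle $4\alpha$ of the horizontal, the object and its copy raised by $\beta$ form a split.

Otherwise, choose unit vectors $e^+,e^-$ that correspond to slopes of $A$ and arise from $\pm u^\perp$ by turning away from $z$ through an angle in $[\alpha,2\alpha]$. They exist because $u^\perp$ makes an angle of at least $4\alpha$ with the vertical. For each sign, apply \textit{c)} repeatedly with the corresponding slope. Whenever the new centre lies below the line $\R e^\pm$, raise it onto that line.

Since $A\D\supseteq\frac\delta2\D$, the errors $\zeta_i$ move a centre at most $3\eta^2$ off its line in total. Up to this error the centres are $\tau^\pm e^\pm$, and each $\tau^\pm$ changes by $O(\eta/\alpha)\le\beta$ per step. Stop as soon as one of them leaves $(-\beta,3\beta)$. Until then both gauges are below $2/3$. We have
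\[\|z-\tau e^\pm\|^2=\theta^2+2\theta\tau\,|\langle e^\pm,u\rangle|+\tau^2,\qquad \alpha/2\le|\langle e^\pm,u\rangle|\le2\alpha .\]
If some $\tau^\pm\le-\beta$, this is at most $\theta^2-\alpha\beta/4+4\beta^2$. The gauge has then decreased, and the next phase starts with this object. Otherwise one parameter is at least $3\beta$ and the other exceeds $-\beta$, so we have a split.

Consider a split, with centres $(\pm d,0)$ after a rigid motion. The union of the two unit disks contains the ellipse with semi-axes $1+d$ and $\sqrt{1-d^2}$. To see this, note that the squared distance of $((1+d)\cos\psi,\sqrt{1-d^2}\sin\psi)$ from $(d,0)$ is convex in $\cos\psi\in[0,1]$ and equals $1$ at both ends. Shrink this ellipse by a factor $1-O(\eta)$, and round its matrix and centre to the grids above. Compared with the start of the phase,
\begin{itemize}
\item the area has grown by a factor of at least $1+\beta/4$,
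\item the new matrix satisfies $A'\D\supseteq(1-O(\beta^2))A\D$, and
\item the gauge of $z$ is at most $\theta+O(\alpha\beta)$.
\end{itemize}
During the first $R$ splits, the gauge thus stays below $1/4+O(R\alpha\beta)\le1/2$, and $A'\D\supseteq\frac\delta2\D$ remains true. This inclusion gives the lower bounds on $H',V'$ and the bound on $S'$, while \textit{b)} gives the upper bounds. Hence $A'$ is a shape, and one round of closing makes the new ellipse a raised object. The next phase starts with it. Since $H'V'\le2^L\delta^2$, fewer than $R$ splits occur.
\end{proof}

\section{Convolution with a Function of Two Counts}\label{sec:conv}

Changing the state of one item changes the numbers of plain and improved items by one of the six \emph{roots} $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Two roots are \emph{adjacent} if their difference is a root. Every vector in $\Z^2$ has a \emph{decomposition} $ar+a'r'$ with adjacent roots $r,r'$ and integers $a,a'\ge0$.

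A convex function $\varphi:\R^2\to\R$ has the \emph{exchange property} if, for all $v,v'\in\Z^2$ with decomposition $v'-v=ar+a'r'$,
\begin{equation}\label{exch}
\varphi(v+jr)+\varphi(v'-jr)\le\varphi(v)+\varphi(v')\qquad(j=0,\dots,a).
\end{equation}

Let $\varphi$ be such a function, with values and subgradients available in time $\tO(1)$. Let $Y$ be a set of positions, at most one per cell of width $h$, with values $F(y)$. Let $\pi:\Z^2\to\Z\times\R$ be additive. A \emph{move} $(y,v)\in Y\times\Z^2$ has \emph{target} $y+\pi(v)$ and \emph{value} $F(y)+\varphi(v)$. Finally, let $D$ be a box of $M_1\times M_2$ lattice points in a basis $r_1,r_2$ of roots, where $2^L\ge M_1\ge M_2$ are powers of two.

\begin{lemma}\label{conv}
Let $T$ be the number of cells meeting $\{2y+\pi(v):y\in Y,\,v\in D\}$, and let $\zeta\ge2^{-L}$. In time $\tO(T)$ one can list moves such that, for every move in $Y\times D$, some listed move has an $O(Lh)$-close target and a value larger by at most $\zeta$.
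\end{lemma}

\begin{proof}
We halve a precision $\gamma$ until $2\gamma\le\zeta$. Put $M_r=M_1$ for $r=\pm r_1$, and $M_r=M_2$ for the other roots.

\emph{Types.} For $v\in\Z^2$ and a root $r$, let $n_r\in[1,M_r]$ be the largest power of two such that
\[\varphi(v+jr)+\varphi(v-jr)-2\varphi(v)\le\gamma\qquad\text{for }j=\lfloor n_r/2\rfloor .\]
These three numbers are the \emph{type} of $v$. There are $O(L^3)$ types. Take two root directions with the largest $n_r$ as the basis of the type. Let $Z$ be the centred real box in this basis with half-sides $\lfloor n_r/2\rfloor/2$. By convexity, a tangent $g$ of $\varphi$ at $v$ satisfies
\begin{equation}\label{flat}
0\le\varphi-g\le\gamma\qquad\text{on }v+Z .
\end{equation}
Put $E=\frac18Z\cap\Z^2$. The \emph{size} of the type is the number of cells meeting $\pi(E)$. The lattice points of any constant multiple of $Z$ are covered by $O(1)$ translates of $E$. We partition $\Z^2$ into \emph{tiles}, which are boxes in the same basis with $\lceil n_r/32\rceil$ points per side.

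We maintain $\tO(T)$ moves called \emph{witnesses}. A witness $(y,v)$ \emph{represents} $(y^*,v^*)$ if $v^*\in v+\frac18Z$, the targets are $O(Lh)$-close, and the value of the witness is larger by at most $2\gamma$. The invariant is that every move in $Y\times D$ is either represented or already served by a listed move. All witnesses will have $v$ in the threefold enlargement of $D$. At the end we list them.

\emph{Clusters.} The \emph{key} of $(y,v)$ is $u=2y+\pi(v)$. Treat each type and each class of $v$ modulo $2$ separately. Repeatedly choose an unassigned witness as a leader, say with key $u$. Its cluster consists of all unassigned witnesses whose keys are $3h$-close to a point of $u+2\pi(E-E)$. The sets $u+2\pi(E)$ of different leaders meet disjoint sets of cells. Hence there are $O(T/\text{size})$ clusters, and they are found in time $\tO(T)$.

Let $(y,v)$ and $(y',v')$ be in one cluster. We know some $e\in\frac12Z\cap\Z^2$ such that $u'-u$ is $6h$-close to $2\pi(e)$. Let $\bar v=(v+v')/2\in\Z^2$. The moves $(y',\bar v-e)$ and $(y,\bar v+e)$ have targets $3h$-close to those of $(y,v)$ and $(y',v')$, respectively. Define the \emph{defect} $\chi=\varphi(v)+\varphi(v')-2\varphi(\bar v)$. From $\bar v\pm e=\frac12\bar v+\frac14(v\pm2e)+\frac14(v'\pm2e)$ and \eqref{flat} we get
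\[\varphi(\bar v+e)+\varphi(\bar v-e)\le\varphi(v)+\varphi(v')-\chi/2+\gamma .\]
If $\chi\ge10\gamma$, one of the two new moves is therefore better by at least $2\gamma$ than the witness with the corresponding target. We list that move and delete that witness, which preserves the invariant.

\emph{Few tiles remain.} We claim that among witnesses from a sufficiently large constant number of different tiles, some two have defect at least $10\gamma$. Suppose not. We can select $65$ of them, with vectors $v_1,\dots,v_{65}$, such that the decomposition of each $v_j-v_i$ contains a root $r$ with coefficient at least $32n_r$. Colour the arc $(i,j)$ by such a root.

There are six colours, so two vertices $i,j$ have the same set of outgoing colours. Thus there are arcs $(i,j)$ and $(j,l)$ of the same colour $r$. Let $a=32n_r$. Applying \eqref{exch} to both arcs gives
\begin{align*}
&\varphi(v_j+ar)+\varphi(v_j-ar)-2\varphi(v_j)\\
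&\qquad\le\varphi(v_l)-\varphi(v_l-ar)-\varphi(v_i+ar)+\varphi(v_i)<10\gamma .
\end{align*}
For the last inequality, subtract a tangent at $(v_i+v_l)/2$. The function becomes non-negative, and its values at $v_i$ and $v_l$ sum to their defect.

By convexity, the second difference at $v_j$ with step $n_r$ is below $\gamma$. Maximality forces $n_r=M_r$. But in the enlargement of $D$ all coefficients of $r$ are below $32M_r$, a contradiction.

So we can delete witnesses, in time $\tO(1)$ each, until every cluster meets $O(1)$ tiles.

\emph{Refinement.} Consider the witnesses of one cluster and one tile, and let $(y_0,v_0)$ be one of them. Every move they represent has $v^*\in v_0+\frac14Z$, and its $y^*$ is $O(Lh)$-close to a point of $y_0+\pi(Z\cap\Z^2)$. Collect these $\tO(\text{size})$ points of $Y$. Split the lattice points of $v_0+\frac14Z$ into $O(1)$ boxes in which the coordinates vary by at most $n_r/2^{10}$, and drop those that miss $D$.

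Each box is a translate of a sum of $O(L)$ two-element sets. Add these sets one at a time to the collected points. After each addition keep the best move per cell, using the tangent at $v_0$ in place of $\varphi$. This takes time $\tO(\text{size})$, and the surviving moves are the new witnesses. Targets drift by $O(Lh)$, and by \eqref{flat} the loss in value is at most $\gamma$.

Let $r$ be an old basis root with $n_r\ge2$. At a new witness, \eqref{flat} bounds the second difference with step $n_r/8$ by $2\gamma$. Hence its type at precision $\gamma/2$ satisfies $n_r^{\rm new}\ge n_r/16$. Its box therefore lies in $v+\frac18Z^{\rm new}$, and the invariant holds for $\gamma/2$. The work over all clusters and types is $\tO(T)$.

Initially we take $\gamma$ so large that $|\varphi|\le\gamma/4$ on a ninefold enlargement of $D$. Then $n_r=M_r$ on $D$. We obtain the first witnesses by the same procedure from $Y$ and $O(1)$ small boxes covering $D$, with the zero function in place of the tangent.
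\end{proof}

\section{Using the LP Relaxation}\label{sec:lp}

The algorithm runs in stages $\Delta=1,2,4,\dots,N$. Stage $\Delta$ adds the \emph{new} items, which are those with profit in $[\Delta\delta,2\Delta\delta)$. Their profits are multiples of $\Delta\delta^2$, and a feasible packing contains at most $m=N/\Delta$ of them. Fix a stage, let $I$ be the set of all items with profit below $2\Delta\delta$, and let
\[G=\{(c,p)\in\Z\times\delta\Z:\ k-m\le c\le k,\ |p|\le1\}.\]
As $|G|=O(N^2/\Delta)$, we can spend time $\tO(\Delta)$ per point of $G$.

\subsection{Prices}

Let $\Lambda=N(B+1)$. Let $P$ be the set of triples of fractional packings of $I$, plus the \emph{slack cone}
\[\{(c,p,w):\ w\ge\Lambda\max\{-c,0\}+\Lambda\max\{p,0\}\}.\]
Then $\Omega(I)\subseteq P$. For prices $s=(\mu,\lambda)\in\Sigma=[-\Lambda,0]\times[0,\Lambda]$, put
\[\ell_s(c,p,w)=w-\mu c-\lambda p,\qquad \sigma(s)=\min_P\ell_s .\]
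The function $\sigma$ is concave. The minimum is attained by giving each item its cheapest state under $\ell_s$.

\begin{lemma}\label{lp}
In time $\tO(n+N^2)$ one can compute $\sigma$ on a finite set $\mathcal S\subseteq\Sigma$ containing the corners of $\Sigma$, such that $f(b)=\max_{s\in\mathcal S}(s\cdot b+\sigma(s))$ satisfies
\[(c,\ p-3\delta,\ f(c,p)+3\delta)\in P\qquad\text{whenever }|c-k|\le2N,\ |p|\le3 .\]
\end{lemma}

\begin{proof}
Take $\tO(N)$ values $\lambda\in[0,\Lambda]$, starting at $0$, with consecutive gaps at most $\delta(1+\lambda)$. For each of them, $W_\lambda(c)=\min\{w-\lambda p:(c,p,w)\in P\}$ is convex with integer breakpoints. Its slope for $c<0$ is $-\Lambda$. Its slopes for $c>0$ are the negatives of the gains $\min\{w_i,\lambda p_i\}-\min\{\what_i,\lambda p_i\}$ in sorted order, followed by zero. Put $(\mu,\lambda)$ into $\mathcal S$ for every slope $\mu$ on $[k-2N,k+2N]$.

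Among items of one profit, the gains above a threshold can be counted and summed by range queries. Bisection and a heap over the $\tO(N)$ profits thus give these slopes, and the values of $\sigma$, in time $\tO(N)$ per $\lambda$.

Fix $c$ and let $W(\rho)=\min\{w:(c,\rho,w)\in P\}$. This function is convex, and constant for $\rho\le0$. Let $\lambda_0$ be a subgradient at $p'=p-3\delta$, and let $\lambda\le\lambda_0$ be the nearest chosen value. Then $W_\lambda(c)\ge W(p')-\lambda p'-3(\lambda_0-\lambda)$. Hence $f(c,p)\ge\lambda p+W_\lambda(c)\ge W(p')-3\delta$.
\end{proof}

Note that $0\le f(b)\le w$ for all $(b,w)\in P$. Let $\tilde\sigma\le\sigma$ be the concave envelope of $\sigma|_{\mathcal S}$. The function
\[g_b(s)=f(b)-s\cdot b-\tilde\sigma(s)\]
is convex on $\Sigma$ with minimum $0$. Fix $\gamma\ge\delta$, and let $\partial_b=\{s\in\Sigma:g_b(s)\le\gamma\}$.

Slice the polygon $\partial_b$ at the middle of its $\lambda$-range, and let $s_b$ be the midpoint of this slice. Choose affine coordinates with origin $s_b$ in which the slice has ends $(0,\pm1)$ and two $\lambda$-extreme points are $(\pm1,a)$. Convexity gives $|a|\le1$ and
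\[[-\tfrac15,\tfrac15]\times[-\tfrac35,\tfrac35]\ \subseteq\ \partial_b\ \subseteq\ [-1,1]\times[-3,3].\]
So in time $\tO(1)$ we find $s_b$ and a centred parallelogram $\Pi_b$ with $s_b+\Pi_b\subseteq\partial_b\subseteq s_b+5\Pi_b$. Define the norm $|v|_b=\max_{u\in\Pi_b}u\cdot v/\gamma$.

\begin{lemma}\label{norm}
Let $s=s_b$.
\begin{enumerate}
\item[a)] If $(y,w)\in P$, then $|y-b|_b\le1+(\ell_s(y,w)-\tilde\sigma(s))/\gamma$.
\item[b)] If $|b'-b|_b\le1/100$, then $g_{b'}(s)\le2\gamma$, and $|\cdot|_b$ and $|\cdot|_{b'}$ agree up to a factor $10$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\Pi_b$ we have $w\ge f(y)\ge f(b)+(s+u)\cdot(y-b)-\gamma$. Together with $f(b)-s\cdot b\ge\tilde\sigma(s)$, this gives \textit{a)}.

The width of $\partial_b$ in direction $v$ lies between $2\gamma|v|_b$ and $10\gamma|v|_b$. Let $g_b(s_0)=0$. By convexity, $|(s'-s_0)\cdot(b'-b)|\le\frac1{10}\max\{\gamma,g_b(s')\}$ for all $s'\in\Sigma$. Now $g_{b'}(s')$ equals $g_b(s')-(s'-s_0)\cdot(b'-b)$ plus a constant. This constant lies in $[0,\gamma/10]$, because $\min g_{b'}=0$. It follows that $g_{b'}(s)\le2\gamma$ and
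\[\{g_b\le\gamma/2\}\subseteq\partial_{b'}\subseteq\{g_b\le2\gamma\}.\]
So the widths of $\partial_b$ and $\partial_{b'}$ agree up to a factor $2$, which proves \textit{b)}.
\end{proof}

\subsection{Windows}

Call $b\in G$ \emph{admissible} if $\lambda\delta\le2\gamma$ throughout $\partial_b$. Then $|(0,\delta)|_b\le1$. Its \emph{window} is
\[Q_b=\{(c,p):\ |(c,p)|_b\le1,\ |c|\le m,\ |p|\le1\}.\]
Let $t_b$ be the number of integer counts occurring in $Q_b$, and let $H_b=\max\{p:(0,p)\in Q_b\}\ge\delta$. The central slice of $Q_b$ is its longest. So for $a\ge1$, a translate of $aQ_b$ meets $O(at_b)$ integer counts, each in an interval of length at most $2aH_b$.

Given a set of admissible points, scan it. Whenever a point $b$ is unmarked, make it a \emph{centre} and let it mark all $b'\in G$ with $|b'-b|_b\le1/100$.

\begin{lemma}\label{cover}
The centres satisfy $\sum_b t_bH_b/\delta=O(|G|)$.
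\end{lemma}

\begin{proof}
The sets $b+10^{-5}Q_b$ are disjoint. Indeed, if those of $b$ and a later centre $b'$ had a common point, two applications of Lemma~\ref{norm}\textit{b)} would give $|b'-b|_b\le101\cdot10^{-5}$, and $b'$ would be marked.

The set $2Q_b$ contains $Q_b+\{0\}\times[-H_b,H_b]$, and hence at least $t_bH_b/\delta$ points of $\Z\times\delta\Z$. It is covered by $O(1)$ translates of $\frac12 10^{-5}Q_b$. Taking differences in the fullest translate shows that $10^{-5}Q_b$ contains at least a constant times as many lattice points. All the disjoint sets lie in a box with $O(|G|)$ lattice points.
\end{proof}

\subsection{Rich and Poor Points}

Let $b$ be admissible and $s=s_b=(\mu,\lambda)$. Consider dyadic intervals $J\subseteq[\Delta\delta,2\Delta\delta)$, with left end $p_J$ and width $\omega_J\ge\Delta\delta^2$. We identify $J$ with the set of items whose profit lies in $J$, and put $q_J=\eta^2\delta/\omega_J$.

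The \emph{flip cost} of item $i$ is $|\min\{w_i,\what_i-\mu\}-\lambda p_i|$. It is the difference in $\ell_s$ between being out and being packed in the cheaper of the two packed states. Call $J$ \emph{active} if $\omega_J>\Delta\delta^2$ and at least $q_J$ of its items have flip cost at most $\gamma/q_J$ when $p_i$ is replaced by $p_J$. This replacement changes a flip cost by at most $\lambda\omega_J\le\gamma/(2q_J)$. It allows us to test activity by range counting on the pairs $(w_i,\what_i)$ of $J$.

Start with the $\tO(\Delta)$ intervals of width $\max\{\eta^2\delta/L^5,\Delta\delta^2\}$, and halve active intervals recursively. Let $K=L^6/\eta^2$. If we meet more than $K\Delta$ active intervals of one width, we stop and call $b$ \emph{rich}. Otherwise $b$ is \emph{poor}, and the new items are partitioned into $\tO(\Delta)$ inactive intervals, its \emph{leaves}. The test takes time $\tO(\Delta)$.

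We need one observation on rounding. The fractional packings with a given integer count form an integral polytope. A vertex has at most one fractional item, shared between two states of different count, and this would make the total count fractional. The count of a slack vector, kept between consecutive integers, can be treated as one more item.

\begin{lemma}\label{rich}
Let $b=(c,p)$ be rich and $w=f(b)+\gamma/2+3\delta\le B+1$. Then $(c,p-6\delta,w)\in\Omega(I)$, and a corresponding packing can be found in time $\tO(n+N)$.
\end{lemma}

\begin{proof}
Let $\omega$ be the width in question, $q=\eta^2\delta/\omega\ge L^5$ and $q'=q/L^4$. Note that $q\le\eta^2m$. Each of the active intervals contains a set $X_J$ of $q/2$ items with flip cost at most $2\gamma/q$ and the same cheaper packed state. Keep $K\Delta/2$ intervals for which this state is the same. Call this state and the state ``out'' \emph{cheap}.

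\emph{Choosing exchanges.} Let $d=2^j\delta\le O(L\Delta\delta)$ with $j\ge0$. Some dyadic interval of length $d$ contains at least a constant times $Kd/(L\delta)$ of the kept intervals. Take the first and the last of them. By the choice of $K$, the profits of an item of the first and an item of the last differ by an amount in $[d/q',d]$. Doing this for every $d$ selects at most $2L$ intervals. Let $X$ be the union of their sets $X_J$.

\emph{Making room.} Let $z^0=(b,f(b))$. Take the fractional solution that Lemma~\ref{lp} provides for $b$, and put every item of $X$ half into each cheap state. The resulting point $z^1\in P$ has $\ell_s(z^1)-\tilde\sigma(s)=O(L\gamma)$. Write its position as $b+v$. Then $v\in[-m,m]\times[-1,1]$, and $|v|_b=O(L)$ by Lemma~\ref{norm}\textit{a)}.

Choose $1\le a=O(L)$ with $|v/a|_b\le1/100$, and let $z^2=(b-v/a,f(b-v/a))$. By Lemma~\ref{norm}\textit{b)}, $\ell_s(z^2)-\tilde\sigma(s)\le2\gamma$. The convex combination of $z^1,z^2,z^0$ with coefficients $L^{-2}$, $aL^{-2}$ and the remainder has position $b$ and weight at most $f(b)+O(\gamma/L)$.

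Replace $z^0$ and $z^2$ by the points from Lemma~\ref{lp}. We obtain a fractional solution, including slack, with count $c$, profit $\bar p\ge p-3\delta$ and weight at most $f(b)+\gamma/4+3\delta$. Each selected $X_J$ has mass at least $q/(4L^2)$ in each cheap state.

\emph{Rounding.} Fix the count, the profit and these $O(L)$ masses. By standard pivoting, reach a solution with $O(L)$ fractional items without increasing $\ell_s$. Round these items by the observation above, keeping the count and again not increasing $\ell_s$. The profit changes by $O(L\Delta\delta)$. Each selected $X_J$ still has at least $Lq'$ items in each cheap state.

Now go through the values $d$ in decreasing order. If the profit is within $2d$ of $\bar p-\delta$, then at most $q'$ exchanges between the two intervals chosen for $d$ bring it within $d$. An exchange packs one item and unpacks another, so it preserves the count. It changes $\ell_s$ by at most $4\gamma/q$.

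In the end the profit lies in $[\bar p-2\delta,\bar p]$, and $\ell_s$ has grown by at most $\gamma/4$. Since $\lambda\ge0$, the weight is at most $w$. As $w\le B+1$, the slack vector, whose count is now an integer, has non-negative count and profit at most $\delta$. We drop it.
\end{proof}

\section{A Near-Quadratic Approximation Scheme}\label{sec:alg}

A \emph{table} for an item set $I'$ assigns to grid points $a$ values $\tau(a)\in\delta\Z\cup\{\infty\}$, such that $(a,\tau(a))\in\Omega(I')$ whenever $\tau(a)$ is finite. Algorithm~\ref{stage} turns a table for the items of profit below $\Delta\delta$ into a table for $I$. Entries are rounded up to $\delta\Z$.

\begin{algorithm}[ht]
\caption{Stage $\Delta$}\label{stage}
\begin{algorithmic}[1]
\Require A table $\tau$ on $G$.
\State Set $\tau'=\infty$ on $G$, and compute $f$ by Lemma~\ref{lp}.
\For{$\gamma=\delta,2\delta,4\delta,\dots$ up to $2(B+1)$}
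\State Classify the admissible points of $G$ as rich or poor.
\State For every rich point, improve $\tau'$ by Lemma~\ref{rich} if it applies.
\State Choose centres among the poor points.
\State For every centre, improve $\tau'$ by the dynamic program below.
\EndFor
\State \Return $\tau'$
\end{algorithmic}
\end{algorithm}

\paragraph{The function of a leaf.}
For a packing $x$ of an interval $J$, let its \emph{residual} $\rho(x)$ be the sum of $p_i-p_J$ over its packed items. If $x$ has $a$ plain and $a'$ improved items, its position is $\pi(a,a')+(0,\rho(x))$, where
\[\pi(a,a')=(a',(a+a')p_J).\]
Round every slope $\nu$ down to a value $\bar\nu$ with
\[\nu-\bar\nu\le(1+|\nu|)\,\eta^2\Delta\delta^2/(2\omega_J).\]
A set of $\tO(\omega_J/(\Delta\delta^2))$ values suffices. We take them to be odd multiples of $2^{-L}$. Then the number $w(x)-\bar\nu\rho(x)$ determines both $w(x)$ and $\rho(x)$.

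For each $\bar\nu$, give item $i$ the costs $u_i=w_i-\bar\nu(p_i-p_J)$ and $\hat u_i=\what_i-\bar\nu(p_i-p_J)$. Keep the $m$ cheapest items for each of the two costs. This does not change the minimum cost for any $(a,a')$ with $a+a'\le m$. With a sufficiently large penalty $\Lambda'$ and a sum over the kept items, define
\[\varphi(a,a')=\max_{|\xi|,|\xi'|\le\Lambda'}\Big(\xi a+\xi'a'+\sum_i\min\{0,u_i-\xi,\hat u_i-\xi'\}\Big)-\nu p_J(a+a').\]
Values and subgradients take time $\tO(1)$ by range queries.

By duality, the maximum is the value of a minimum cost flow. It assigns the items to the three states with the prescribed totals, and it may shift units between ``out'' and a packed state at cost $\Lambda'$. The difference of integral optimal flows for $v$ and $v'$ decomposes into cycles and paths, with as many paths for each root as the decomposition of $v'-v$ prescribes. Moving $j$ of these paths from one flow to the other proves \eqref{exch}.

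An interval contains at most $\omega_J/(\Delta\delta^2)\le m$ distinct profits. Merging presorted lists therefore prepares one pair $(J,\bar\nu)$ in time $\tO(m)$. A stage has $\tO(N)$ such pairs, and we prepare all of them in advance.

\paragraph{The dynamic program of a centre.}
Let $b$ be a centre and $s=s_b=(\mu,\lambda)$. We keep one pool per count, with $H_{\max}=C_0H_b$ and $V_{\max}=3(B+1)$. Here $C_0\ll C_1\ll C_2$ are sufficiently large constants. We use two further operations.
\begin{itemize}
\item To \emph{localize}, delete the objects whose centre has count outside $[k-m,k]$ or profit outside $[-C_1,C_1]$. Take a remaining centre of least $\ell_s$. Delete all objects whose position differs from it by a vector outside $C_2Q_b$.
\item To \emph{thin} objects of shape $A$ for a slope $\nu$, keep in each cell of width $h=\eta H/L^2$ one object whose centre minimizes $w-\nu p$.
\end{itemize}

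Start with the disks of radius $\delta$ around the points $(a,\tau(a))+(0,-\delta,\delta)$, localize, and close. One query to the convex hull of the table finds the centre of least $\ell_s$, so only the surviving disks are generated.

Then process the leaves $J$ in turn. For each shape $A$ and each of its slopes $\nu$, thin a copy of the objects of shape $A$. Let $Y$ be the positions of their centres, with $F=w-\nu p$. Apply Lemma~\ref{conv} with $\zeta=\eta^2\delta^2/2$ and the box $D$ described next. For each listed move that pays no penalty, translate its object by the triple of the optimal packing of $J$. Finally localize all results, thin them for their own slope, and close.

To define $D$, let $x^\circ$ give each item of $J$ its cheapest state under $\ell_s$, with $p_J$ in place of $p_i$. Range counting gives its numbers $v^\circ$ of plain and improved items. Let $r_1,r_2$ be the two root directions with the smallest $|\pi(r)|_b$, in this order. Consider the lattice points whose $j$-th coordinate in this basis lies in $[-m,m]$ and within $C_2/|\pi(r_j)|_b$ of that of $v^\circ$. Enclose them in a box $D$ with $M_1\ge M_2$ and $M_j=O(1+\min\{m,1/|\pi(r_j)|_b\})$.

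At the end, take the segment $o+A([-\frac23,\frac23]\times\{-\frac23\})$ inside each object. For each point $b'$ marked by $b$, improve $\tau'(b')$ to the least weight on these segments with the same count and at least the same profit.

All objects lie in $\Omega$ of the items processed so far, so $\tau'$ is a table.

\begin{lemma}\label{time}
Algorithm~\ref{stage} takes time $\tO(n+N^2)$.
\end{lemma}

\begin{proof}
Preprocessing takes $\tO(n+N^2)$, and classification takes $\tO(\Delta|G|)$. Consider a centre $b$. After closing, all positions lie in a translate of $L^{O(1)}Q_b$. The set $\pi(D)$ is covered by $O(1)$ translates of $Q_b$. For a shape of width $H$ we thus have $T=\tO(t_bH_b/H)$ in Lemma~\ref{conv}. The same bound holds for closing, since each horizontal interval of length $H$ contains $\tO(1)$ centres of this shape per count.

Summing over the shapes gives $\tO(t_bH_b/\delta)$ per leaf. This also bounds the marking and the final lower envelope. There are $\tO(\Delta)$ leaves. By Lemma~\ref{cover}, the total is $\tO(\Delta|G|)=\tO(N^2)$.
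\end{proof}

\begin{lemma}\label{step}
Let $a\in G$, let $x^*$ be the restriction of a feasible packing to the new items, and let $(c,p,w)$ be the sum of $(a,\tau(a))$ and the triple of $x^*$. Assume that $c\le k$, $w\le B+1/2$, $p\le1$, and that the profit of $a$ is at least $-1/2$. Then $\tau'(c,p')\le w+8\delta$ for some $p'\in[p-8\delta,p]$.
\end{lemma}

\begin{proof}
Let $b'\in G$ have count $c$ and profit in $(p-2\delta,p-\delta]$. Choose $\gamma$ with $\gamma/2<w+\delta-f(b')\le\gamma$. Every $(\mu,\lambda)\in\partial_{b'}$ satisfies
\[w\ge f(b'+(0,\delta))\ge f(b')+\lambda\delta-\gamma,\]
so $b'$ is admissible. If $b'$ is rich, Lemma~\ref{rich} proves the claim. Otherwise $b'$ is marked by a centre $b$. Let $s=s_b=(\mu,\lambda)$.

Let $z_0=(a,\tau(a))+(0,-\delta,\delta)$, and let $v_i$ be the triple of $x^*$ on the $i$-th leaf. The path $z_i=z_{i-1}+v_i$ ends in $z=(c,p-\delta,w+\delta)$. We check Lemma~\ref{trim} for the pools at the counts of this path. It then shows that $z$ lies above one of the final segments, and hence $\tau'(b')\le w+2\delta$.

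\emph{Excess.} For a packing of an item set $I'$, or a point of $\Omega(I')$, let its \emph{excess} be its $\ell_s$-value minus the least value of a packing of $I'$. Excess is non-negative and additive over disjoint item sets. By Lemma~\ref{norm}\textit{b)},
\[\ell_s(z)-\tilde\sigma(s)\le g_{b'}(s)+\gamma\le3\gamma .\]
Therefore all $z_i$ and $v_i$ have excess at most $3\gamma$, and $\sigma(s)-\tilde\sigma(s)\le3\gamma$. Completing points by cheapest states and applying Lemma~\ref{norm}\textit{a)} gives:
\begin{itemize}
\item[$(*)$] Two points of $\Omega(I')$ with excess $O(\gamma)$ have positions at distance $O(1)$ in $|\cdot|_b$.
\end{itemize}
Thus an object of excess $O(\gamma)$ that passes the first test of localization also passes the second. This proves condition \textit{a)}.

Consider a segment as in condition \textit{b)}. Its endpoints have excess at most $6\gamma$ and weights in $[0,2B+2]$. In particular their profits are at most $O(1)$. Together with $(*)$, this bounds its horizontal extent by $O(H_b)$, which proves \textit{b)}.

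\emph{Residuals.} Let $J$ be a leaf. If $\omega_J=\Delta\delta^2$, all residuals vanish. Otherwise fewer than $q_J$ items have flip cost at most $\gamma/(2q_J)$. The set of items packed by a packing of excess $e$ then differs from that of a cheapest packing in at most $q_J(1+2e/\gamma)$ items. Hence packings $x,x'$ of $J$ with excess at most $e$ satisfy
\begin{equation}\label{res}
|\rho(x)-\rho(x')|\le2\eta^2\delta(1+2e/\gamma).
\end{equation}
Similarly, $x^\circ$ has excess at most $q_J\lambda\omega_J\le\gamma$.

The changes from $x^\circ$ to $x^*$ on $J$ are of six kinds, one per root $r$. Applying only the $a_r$ changes of one kind gives a packing of excess at most $4\gamma$. By $(*)$, \eqref{res} and $|(0,\delta)|_b\le1$, we get $a_r|\pi(r)|_b=O(1)$. So the numbers $v^*$ of plain and improved items of $x^*$ in $J$ lie in $D$.

\emph{Condition c).} Let $z_{i-1}$ have gauge at most $2/3$ in a raised object $o+A\D$. This object contains $z_{i-1}+\frac13A\D$, and the excess is non-negative there. So $|\ell_s|\le9\gamma$ on $A\D$. It follows that $o$ has excess $O(\gamma)$, and that every slope $\nu$ of $A$ satisfies
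\[|\nu-\lambda|=O(\gamma/(\alpha H)).\]

Suppose $x^*$ packs $t_J$ items of the $i$-th leaf $J$, and let $\zeta_i=\frac12\eta^2\delta(t_J\Delta\delta+\delta)$. There are at most $N$ leaves and $\sum_Jt_J\Delta\delta\le1$, so $\sum_i\zeta_i\le\eta^2\delta$.

Since $\bar\nu\le\nu$, the value of a listed move is at least the value of $w-\nu p$ at the centre it produces. On the other hand, $\varphi(v^*)$ exceeds the value of $w-\nu p$ at $v_i$ by at most $(\nu-\bar\nu)t_J\omega_J$. Lemma~\ref{conv} therefore yields a centre $o'$, obtained from a packing $x'$ of $J$, with $o'-o-v_i=(0,d,d')$ and
\[d'-\nu d\le\zeta_i(1+|\nu|),\qquad |d|\le O(Lh)+|\rho(x')-\rho(x^*|_J)| .\]
By the first inequality and the bound on $|\nu-\lambda|$, the excess of $o'$ is $O(\gamma)(1+|d|/(\alpha H))$. The excess of $x'$ is no larger. With \eqref{res} we obtain
\[|d|\le O(Lh)+O(\eta^2\delta)\big(1+|d|/(\alpha H)\big).\]
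As $H\ge\delta/2$ and $h=\eta H/L^2$, this gives $|d|\le\eta H/2$. So $o'$ has excess $O(\gamma)$ and survives localization. Thinning moves it by at most $h$ and does not increase $w-\nu p$. This proves \textit{c)}.
\end{proof}

\begin{theorem}\label{main}
For every $\eps\in(0,1)$, a feasible solution of (iK-u) with profit at least $(1-\eps)OPT$ can be computed deterministically in time
\[\big(n+\eps^{-2}\big)\cdot\log^{O(1)}(2nBp_{\max}/\eps).\]
\end{theorem}

\begin{proof}
We first build a table for the items of profit below $\delta$. Apply Lemma~\ref{lp} to these items. For a point provided by the lemma, we may take a solution with at most two fractional items. Rounding them at fixed count, without increasing the weight, loses at most $2\delta$ in profit. Dropping the slack as in Lemma~\ref{rich} loses another $\delta$. So $f(c,p)+3\delta$, rounded up, is a valid entry at $(c,p-6\delta)$ whenever it is at most $B+1$.

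Now run the stages $\Delta=1,2,\dots,N$. Fix an optimal packing. We claim that after $j$ stages the table has an entry with the following properties:
\begin{itemize}
\item Its count is $k$ minus the number of improvements that the optimum spends on items not yet processed.
\item Its profit is at most that of the processed part of the optimum, and smaller by at most $8(j+1)\delta$.
\item Its weight exceeds that of this part by at most $8(j+1)\delta$.
\end{itemize}
This holds for $j=0$. Such an entry lies in the grid of the next stage, and Lemma~\ref{step} gives the induction step.

The final error is $O(\delta\log N)$, which is below $1/2$ by the choice of $N$. Take the most profitable entry with count $k$ and weight below $B+1$. Weights are integers, so its packing is feasible. Its profit is at least $OPT-O(\delta\log N)\ge(1-\eps)OPT$. By Lemma~\ref{time}, the running time is $\tO(n+N^2)$.

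To recover the packing, follow the point of this entry backwards. A point in or above an object added by closing lies in or above one of the two parents. For a translated object, recompute the packing of the leaf, which is a transportation problem with three sinks, and subtract its triple. A disk leads to an entry of the previous table. The trace ends in the initial table or in one application of Lemma~\ref{rich}, and it stays within the same time bound.
\end{proof}

\section{Extensions and Conclusion}\label{sec:end}

A budget of unit-cost weight improvements can be handled in near-quadratic time, however large the budget is. Theorem~\ref{main} also covers the following problems.
\begin{itemize}
\item CKP is the case $w_i=B+1$ for all $i$.
\item A cardinality constraint on only some of the items, as in problem (CKP') of \cite{gsss}, is obtained by setting $\what_i=w_i$ for the other items.
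\item With continuous single-level improvements, unit costs and an integer budget, some optimal choice of improvements is integral. The same bound therefore holds.
\end{itemize}

The proof uses unit costs in Lemma~\ref{rich}, where a fractional packing is rounded without changing its count. With costs $1$ and $2$, parity can prevent this, and we leave that case and the multi-level case open. It also remains open whether faster $(\min,+)$-convolution lowers the exponent for (iK-u), as it does for the classic problem \cite{clmz26}.

\begin{thebibliography}{99}\small
\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 1987.
\bibitem{bl} I. B\'ar\'any, D. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem{bn} K. Bringmann, V. Nakos. A fine-grained perspective on approximating subset sum and partition. \emph{SODA}, 2021.
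\bibitem{ckpp} A. Caprara, H. Kellerer, U. Pferschy, D. Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. \emph{European J. Oper. Res.} 123, 2000.
\bibitem{clmz} L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for knapsack. \emph{STOC}, 2024.
\bibitem{clmz26} L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
\bibitem{cmz} L. Chen, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.
\bibitem{cmww} M. Cygan, M. Mucha, K. W\c{e}grzycki, M. W{\l}odarczyk. On problems equivalent to $(\min,+)$-convolution. \emph{ACM Trans. Algorithms} 15, 2019.
\bibitem{djm} M. Deng, C. Jin, X. Mao. Approximating knapsack and partition via dense subset sums. \emph{SODA}, 2023.
\bibitem{dk} D. Dobkin, D. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. \emph{ICALP}, 1990.
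\bibitem{gsss} M. Goerigk, Y. Sabharwal, A. Sch\"obel, S. Sen. Improvable knapsack problems. arXiv preprint, July 2016.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hersh} J. Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. \emph{Inform. Process. Lett.} 33, 1989.
\bibitem{jm} C. Jin, X. Mao. Subset sum in almost-linear time. arXiv:2610.20742, 2026.
\bibitem{kmps} H. Kellerer, R. Mansini, U. Pferschy, M. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. \emph{J. Comput. System Sci.} 66, 2003.
\bibitem{lls} W. Li, J. Lee. A faster FPTAS for knapsack problem with cardinality constraint. arXiv:1902.00919.
\bibitem{mao} X. Mao. $(1-\eps)$-approximation of knapsack in nearly quadratic time. \emph{STOC}, 2024.
\bibitem{mh} M. Mastrolilli, M. Hutter. Hybrid rounding techniques for knapsack problems. \emph{Discrete Appl. Math.} 154, 2006.
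\bibitem{minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\end{thebibliography}

\end{document}
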